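# State variables for convex risk minimization in discrete time financial market models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shortfall risk can be minimized by a backward induction that carries one real variable besides the state of the market. We determine the corresponding count for every real-valued, law-invariant convex risk measure on $L^p$, without assuming smoothness or homogeneity. The count is the supremum of the Hausdorff dimensions of the sets of hedges that must be kept at a node when the rest of the market is unknown. It is taken over continuation markets with a finite-dimensional space of bounded gains, a non-zero drift, and a claim that is bounded apart from a fixed, arbitrarily small, independent logistic noise. We prove that it equals the dimension of an explicit family of loss functions attached to the risk measure. It never lies in $(0,1)$ or $(1,2)$. It is at most one if and only if there is a single loss function such that, in every market, every optimal hedge minimizes either the expectation of a translate of that loss or an entropic risk, mean and worst case included. For a spectral risk measure the count is the number of points of increase of the spectrum. Above two, it need not be an integer.

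**Keywords:** Convex risk measure, shortfall risk, dynamic programming, state augmentation, local utility, Hausdorff dimension.

## 1 Introduction

In an incomplete market, the holder of a claim $H$ usually keeps some residual risk whatever the trading strategy. A convex risk measure $\rho$ is a standard way of choosing this residual. If $V^\theta$ denotes the gain process of a strategy $\theta$, the problem is

$$\inf_\theta\ \rho(H-V_N^\theta). \tag{1}$$

This criterion seldom obeys Bellman's principle. Kupper and Schachermayer [14] showed that law invariance and time consistency essentially single out the entropic risk measures. Marthe, Garivier and Vernade [16] proved a related result for Markov decision processes.

The usual remedy is to enlarge the state. For the Conditional Value-at-Risk (CVaR), the formula of Rockafellar and Uryasev [23] leads to recursions with one additional variable [2, 4]. The same holds for optimized certainty equivalents [1]. Frikha [8] treated shortfall risk in two steps: minimize $\mathbb E[l(V_N^\theta-H-\xi)]$ by dynamic programming for each $\xi$, then solve a scalar equation in $\xi$. At each node of a quantization tree, his algorithm stores one position per point of a grid in the single variable $V_t^\theta-\xi$. For general spectral risk measures, the corresponding method of Bäuerle and Glauner [3] has an infinite-dimensional outer problem.

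Each of these results is an upper bound derived from a particular formula for $\rho$. They do not say whether another recursion could use fewer variables, for instance one based on conditional risk levels [21, 10]. Pires et al. [22] characterize the objectives solved by one prescribed scheme, distributional dynamic programming with accumulated rewards. The closest lower bounds that we know concern a different question, the number of parameters needed to elicit a risk measure [9, 5].

We study the question without prescribing the form of the recursion. A backward induction treats a node using only what can happen after it. Its output must therefore contain every continuation that some choice of the rest of the market forces on an optimal strategy. We call this set the *table* of the node. The *state dimension* of $\rho$ is the supremum of the Hausdorff dimensions of tables over a class of test markets. This class contains every arbitrage-free finite tree with non-zero drift, once a small independent logistic noise is added to the claim. Throughout, $\rho$ is law invariant, convex and real-valued on some $L^p$.

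We obtain two main results.

The first is an exact formula. The subgradients of $\rho$ define a family of loss functions, which are local utilities in the sense of Machina [15]. The table of a test market consists precisely of the hedges minimizing the expectation of one of these losses, and the state dimension equals the dimension of the family (Theorem 2.3). In this sense expected loss minimization, the first step of [8], is as economical as any backward induction, for every risk measure in our class.

The second is a rigidity theorem. If the state dimension is less than two, a single loss function accounts for all optimal hedges in all markets, with or without noise, apart from hedges that are optimal for an entropic criterion (Theorem 2.4). The converse also holds. This identifies the range of the one-variable method of [8]. The gap below two has no counterpart just above two, where non-integer values occur.

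Measuring information by the dimension of a set of messages goes back to the theory of decentralized mechanisms [19]. An alternative resembling that of Theorem 2.4 appears for smooth demand systems with one price aggregator [6]. Our proofs use a variant of Minty's parametrization [18], and the energy method for random projections [17] in the infinite-dimensional spirit of [20].

Section 2 sets up the problem and states the two theorems. Section 3 derives lower bounds for grids, and Section 4 computes examples. The longer proofs are in the appendix.

## 2 Theoretical aspects of state reduction

### 2.1 Problem formulation

Fix $p\in[1,\infty)$, with conjugate exponent $q$. Probability spaces are standard and atomless, and are enlarged when an independent variable is needed.

A *market* consists of a filtration $(\mathcal F_t)_{0\le t\le N}$ with trivial $\mathcal F_0$, an adapted $\mathbb R^d$-valued price process $S$, and an $\mathcal F_N$-measurable claim $H\in L^p$. For predictable $\theta$, put $V_t^\theta=\sum_{\ell\le t}\theta_\ell\cdot\Delta S_\ell$. The variables $V_N^\theta$ that belong to $L^p$ form the vector space $\mathcal K$ of *gains*, over which (1) is posed.

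**Assumption 2.1.** *The map $\rho:L^p\to\mathbb R$ is convex, non-increasing, cash invariant and law invariant, and $\rho(0)=0$.*

This assumption is in force throughout. We work with losses and write $R(X)=\rho(-X)$. We use the following standard facts [12, 7]. The map $R$ is locally Lipschitz, and

$$R(X)=\max_Z\{\mathbb E[XZ]-\alpha(Z)\}. \tag{2}$$

Here $Z$ ranges over the probability densities in $L^q$, and the conjugate $\alpha$ is convex, weak\* lower semicontinuous and law invariant. Conditional expectations increase neither $R$ nor $\alpha$. In particular, $R\ge\mathbb E$ and $\alpha(1)=0$.

The set $\partial R(X)$ of maximizers in (2) is bounded in $L^q$, locally uniformly in $X$. We call $(X,Z)$ a *pair* if $Z\in\partial R(X)$. A pair maximizes $\mathbb E[XZ]$ among couplings of its marginals. It is therefore comonotone: the support of its law is totally ordered in $\mathbb R^2$.

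A *loss function* is a convex, non-decreasing, non-constant $l:\mathbb R\to\mathbb R$. Unlike in [8], it need not be bounded below. Its shortfall risk at level $z$ is

$$R_{l,z}(X)=\inf\{m:\mathbb E[l(X-m)]\le z\}.$$

The *entropic risk* of parameter $\lambda\in[0,\infty]$ is $\lambda^{-1}\log\mathbb E[e^{\lambda X}]$, read as $\mathbb E[X]$ for $\lambda=0$ and $\operatorname{ess\,sup}X$ for $\lambda=\infty$.

Fix $\gamma>0$ once and for all, and let $G$ have the logistic density $g(x)=\frac\gamma4\cosh^{-2}(\gamma x/2)$. Taking $\gamma$ large makes this noise as small as desired. We have

$$g(x+y)\le e^{\gamma|y|}g(x),\qquad |g^{(m)}|\le C_g^{m+1}\,m!\,g. \tag{3}$$

The second bound follows from Cauchy's estimate, since $|g(z)|\le2g(\operatorname{Re}z)$ when $|\operatorname{Im}z|\le\pi/(2\gamma)$.

Convolution with $g$ is injective on signed Radon measures $\beta$ with $\int g\,d|\beta|<\infty$. Indeed, with $s=e^{\gamma x}$ and $t=e^{\gamma y}$,

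$$g(y-x)=\gamma st\int_0^\infty re^{-r(s+t)}dr,$$

and it suffices to apply uniqueness of Laplace transforms twice.

**Definition 2.1.** A *test market* is an arbitrage-free market such that:

(a) $\mathcal K$ is finite-dimensional and its elements are bounded;

(b) $-H=B+G$, where $B$ is bounded and $G$ is independent of the $\sigma$-field generated by $B$ and $\mathcal K$;

(c) some gain has non-zero mean.

A *node* of a market is an atom $A$ of some $\mathcal F_t$ with $\mathbb P(A)>0$. Conditioning on $A$ and starting at time $t$ gives the continuation market, in which $\theta$ has the continuation gain $V_N^\theta-V_t^\theta$. An *extension* of a market $M$ is an arbitrage-free market with a distinguished node whose continuation market is $M$.

**Definition 2.2.** A gain $V$ of $M$ is *required* if, in some extension, optimal strategies exist and all of them have continuation gain $V$. The *table* $\mathcal T(M)$ is the set of required gains. The *state dimension* of $\rho$ is

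$$\operatorname{sd}(\rho)=\sup\{\dim_H\mathcal T(M):M\text{ is a test market}\}.$$

We set $\dim_H\emptyset=0$ and omit the fixed parameter $\gamma$ from the notation.

### 2.2 Reduction to expected losses

**Lemma 2.1.** *Let $V^*$ be an optimal gain in some market, and put $X^*=V^*-H$.*

*(a) Some $Z\in\partial R(X^*)$ satisfies $\mathbb E[ZK]=0$ for all $K\in\mathcal K$.*

*(b) Suppose that such a $Z$ satisfies $Z\in y\,\partial l(X^*-\xi)$ a.s., for a loss function $l$ and constants $y>0$, $\xi\in\mathbb R$. Then $z=\mathbb E[l(X^*-\xi)]$ is finite, and $V^*$ minimizes both $\mathbb E[l(V-H-\xi)]$ and $R_{l,z}(V-H)$.*

*Proof.* The directional derivative of $R$ at $X^*$ is continuous, sublinear, and non-negative on $\mathcal K$. The Hahn–Banach theorem gives (a).

For (b), $l(X^*-\xi)$ lies between an affine function of $X^*$ and $l(-\xi)+ZX^*/y$, so $z$ is finite. For $V\in\mathcal K$ and $m\in\mathbb R$, the subgradient inequality gives

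$$\mathbb E[l(V-H-m)]\ge z+(\xi-m)/y.$$

Taking $m=\xi$ proves the first assertion. Taking $m<\xi$ gives $R_{l,z}(V-H)\ge\xi\ge R_{l,z}(X^*)$. ∎

Call $X\in L^p$ *$c$-spread* if its law dominates $c\,g(x)dx$, and *spread* if this holds for some $c>0$.

Let $(X,Z)$ be a pair with $X$ spread. By comonotonicity and full support, there is a non-decreasing $\zeta:\mathbb R\to[0,\infty)$ such that

$$\zeta(X-)\le Z\le\zeta(X+)\quad\text{a.s.}$$

It is unique except at its jumps, where we choose its values so that $\zeta(X)=\mathbb E[Z\mid X]$. Then $\zeta(X)\in\partial R(X)$ and $\zeta\in L^q(g\,dx)$. We call $\zeta$ the *marginal loss* of the pair. Its primitives are loss functions. Its *profile* is

$$u(x)=\frac{\mathbb E[\zeta(x+G)]}{\mathbb E[\zeta(G)]}.$$

By injectivity, $u$ determines $\zeta$ almost everywhere, up to a positive factor. By (3),

$$u(0)=1,\qquad e^{-\gamma|x|}\le u(x)\le e^{\gamma|x|},\qquad |u^{(m)}|\le C_g^{m+1}\,m!\,u. \tag{4}$$

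Since $u'(x)$ is proportional to $\int g(y-x)\,d\zeta(y)$, either $u$ is constant or $u'>0$ everywhere.

Let $\mathcal U$ be the set of all non-constant profiles. Replacing $(X,Z)$ by $(X-w,Z)$ shows that $\mathcal U$ is invariant under the translations $\tau_wu=u(\cdot+w)/u(w)$.

**Proposition 2.2.** *A gain $V$ of a test market $M$ is required if and only if, for some $u\in\mathcal U$,*

$$\mathbb E[u(B+V)K]=0\quad\text{for all }K\in\mathcal K. \tag{5}$$

*In that case there are an extension and a constant $c>0$ such that any strategy with continuation gain $V'$ exceeds the minimal risk by at least*

$$c\min(\|V'-V\|_2^2,1). \tag{6}$$

Condition (5) says that $V$ is the unique minimizer of $\mathbb E[l(V-H)]$, where $l$ is a primitive of the marginal loss with profile $u$.

*Proof.* Suppose that $V$ is required, and let $X$ be an optimal loss in a corresponding extension. On the node, $X=v+B+V+G$ for a constant $v$. Hence $X$ is spread and has a density conditionally on the node.

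Take $Z$ from Lemma 2.1(a), and let $\zeta$ be the marginal loss of $(X-v,Z)$. On the node, $Z=\zeta(B+V+G)$ a.s. Trading only after that node gives (5). The profile is non-constant by Definition 2.1(c).

Conversely, let (5) hold, with $u$ coming from a pair $(X,\zeta(X))$ in which $X$ has the spread law $\mu$. Put $L=B+V+G$. For gains $K$ with $\|K\|_\infty\le1$, the laws of $L+K$ have densities bounded by a common multiple $Cg$. Choose $\varepsilon\in(0,1/2)$ with $2\varepsilon Cg\,dx\le\mu$.

Add an initial period in which prices do not move. With probability $\varepsilon$, the market continues as $M$. Otherwise prices stay constant, and $-H$ has law $(\mu-\varepsilon\operatorname{law}(L))/(1-\varepsilon)$. This is an extension, and the continuation gain $V$ gives a total loss with law $\mu$.

For $\|K\|_\infty\le1$, write

$$\mu=\varepsilon\operatorname{law}(L)+\varepsilon\operatorname{law}(L+K)+\mu',\qquad\mu'\ge0.$$

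Let $(X',Z')$ have the law

$$\varepsilon\operatorname{law}\big(L+2K,\zeta(L+K)\big)+\varepsilon\operatorname{law}\big(L+K,\zeta(L)\big)+(\mathrm{id},\zeta)_*\mu'.$$

Then $X'$ is distributed as the total loss under $V+2K$, and $Z'$ is distributed as $\zeta(X)$. By (2), and then (5),

$$\begin{aligned}
R(X')-R(X)&\ge\mathbb E[X'Z']-\mathbb E[X\zeta(X)]\\
&=\varepsilon\,\mathbb E\big[K\big(\zeta(L+K)+\zeta(L)\big)\big]\\
&=\varepsilon\,\mathbb E[\zeta(G)]\;\mathbb E\big[K\big(u(B+V+K)-u(B+V)\big)\big].
\end{aligned}$$

This is at least $c\|K\|_2^2$, because $u'$ is bounded below by a positive constant on each compact set. Convexity and equivalence of norms on $\mathcal K$ give (6). In particular, $V$ is required. ∎

### 2.3 Counting state variables: a dimension formula

Write $\|f\|_{[n]}=\max_{|x|\le n}|f(x)|$. The functions satisfying (4) are real analytic. They form a compact set $\mathcal C$ for locally uniform convergence of all derivatives. Each $\|\cdot\|_{[n]}$, $n\ge1$, therefore defines a metric on $\mathcal C$ which induces this topology. Set

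$$D(\rho)=\sup_{n\ge1}\ \dim_H\big(\mathcal U,\|\cdot\|_{[n]}\big).$$

This number is read off the subgradients of $\rho$ and involves no market.

**Theorem 2.3.** *Under Assumption 2.1,*

$$\operatorname{sd}(\rho)=D(\rho).$$

*Moreover, for each $d\ge1$, the supremum of $\dim_H\mathcal T(M)$ over one-period test markets with $d$ assets is $\min(d,D(\rho))$.*

Thus the dimension of a table is bounded independently of the horizon and of the number of assets, and one-period markets already approach the bound. The proof is in Appendix 5.2.

### 2.4 Risk measures with one state variable

Call a pair $(X,Z)$ *entropic* if $Z=ye^{\lambda X}$ for some $y>0$ and $\lambda\in[0,\infty)$, or if $Z$ vanishes outside $\{X=\operatorname{ess\,sup}X\}$.

**Theorem 2.4.** *Under Assumption 2.1, the following are equivalent.*

*(i) $\operatorname{sd}(\rho)<2$.*

*(ii) $\operatorname{sd}(\rho)\le1$.*

*(iii) There is a loss function $l$ such that every pair $(X,Z)$ either is entropic or satisfies $Z\in y\,\partial l(X-\xi)$ a.s. for some $y>0$ and $\xi\in\mathbb R$.*

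*(iv) There is a loss function $l$ with the following property. In every market, every optimal gain minimizes, with a finite value, either $\mathbb E[l(V-H-\xi)]$ for some $\xi$, or the entropic risk of $V-H$ for some $\lambda\in[0,\infty]$.*

*Furthermore, $\operatorname{sd}(\rho)=0$ if $R=\mathbb E$, and $\operatorname{sd}(\rho)\ge1$ otherwise.*

The proof is in Appendix 5.3. Conditions (iii) and (iv) do not involve the noise $G$. Under (iii), Lemma 2.1 shows that an optimal hedge which is not optimal for an entropic risk minimizes a shortfall risk $R_{l,z}$. The level $z$ may depend on the market and on the hedge, but $l$ does not.

**Remark 2.1.** Condition (iv) holds for the power shortfall risk measures of [8] with a positive level. It also holds for every risk measure of the form

$$R(X)=\min_\xi\{\xi+f(\mathbb E[l(X-\xi)])\}$$

with $f$ strictly increasing, which includes CVaR. The exponential shortfall risk is not finite on any $L^p$, so it falls outside Assumption 2.1. Entropic criteria enter the proof as limits of rescaled translates of $l$.

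## 3 Computational aspects of state reduction

Theorem 2.3 constrains any method that processes a node from its continuation market alone, whatever quantities it propagates.

**Corollary 3.1.** *(a) Suppose that, for each test market, there are countably many locally Lipschitz maps from subsets of $\mathbb R^k$ to $\mathcal K$ with the following property: every extension that has an optimal strategy has one whose continuation gain lies in their ranges. Then $k\ge D(\rho)$.*

*(b) Let $0<s<\min(d,D(\rho))$. There are a one-period test market with $d$ assets and a constant $c>0$ such that the following holds for all small $\eta>0$. A list of gains that contains, for every extension with an optimal strategy, the continuation of an $\eta$-optimal strategy has at least $c\,\eta^{-s/2}$ members.*

*Proof.* In (a), the ranges contain the table and have Hausdorff dimension at most $k$.

For (b), choose $M$ with $\dim_H\mathcal T(M)>s$. For some integer $j$, the required gains satisfying (6) with constant $1/j$ form a set of dimension greater than $s$. This set has positive $s$-dimensional Hausdorff content. When $\eta<1/j$, it is covered by the balls of radius $\sqrt{j\eta}$ centred at the members of the list. ∎

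**Remark 3.1.** Wealth is included in the count. A change of wealth at a node translates the profile, and $\mathcal U$ is invariant under translations. The merging of wealth and $\xi$ into $V_t^\theta-\xi$ in [8] is the case of a single orbit.

**Remark 3.2.** These bounds do not apply to methods that alternate forward and backward passes through one given market. Such methods may use the other branches to search for the relevant member of $\mathcal U$.

## 4 Examples

### 4.1 Spectral risk measures

Let $R(X)=\int_0^1F_X^{-1}(v)\varphi(v)\,dv$, where $\varphi\in L^q(0,1)$ is a non-decreasing probability density.

**Proposition 4.1.** *The state dimension is the number $m\in\{0,1,\dots,\infty\}$ of points of $(0,1)$ in the support of $d\varphi$.*

*Proof.* If $m$ is finite, $R$ is a mixture of the mean and $m$ CVaRs. By the sum rule for subdifferentials, every marginal loss is a.e. of the form $c_0+\sum_{j\le m}c_j\mathbf 1_{(\xi_j,\infty)}$ with fixed $c_j$. Its profile is a smooth function of $(\xi_1,\dots,\xi_m)$, so $D(\rho)\le m$.

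Now let $k\le m$ be finite. Choose smooth functions $b_1,\dots,b_k\ge0$ with disjoint compact supports in $(0,1)$ and $\int b_j\,d\varphi>0$. Let $Q$ be the quantile function of $G$. For small $t\in\mathbb R^k$, $Q_t=Q+\sum_jt_jb_j$ is the quantile function of a spread law, with marginal loss $\zeta_t=\varphi\circ Q_t^{-1}$.

The derivative of $g*\zeta_t$ in $t_j$ at $0$ is $-g*\beta_j$, where $\beta_j=Q_*(b_j\,d\varphi)$. The measures $\beta_j$ are non-zero with disjoint compact supports, whereas $\zeta_0\,dx$ has unbounded support. By injectivity and analyticity, $g*\zeta_0,g*\beta_1,\dots,g*\beta_k$ are linearly independent on $[-1,1]$. The map from $t$ to the profile is thus an immersion at $0$, and $D(\rho)\ge k$. ∎

A mixture of CVaRs at $m$ distinct levels in $(0,1)$ therefore needs all $m$ thresholds. The Gini and Wang risk measures have strictly increasing spectra. They admit no recursion with finitely many variables in the sense of Corollary 3.1(a).

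### 4.2 Mean–semideviation

Let $R(X)=\mathbb E[X]+\kappa\|Y\|_2$ on $L^2$, where $Y=(X-\mathbb E[X])_+$ and $0<\kappa\le1$. At a spread $X$, differentiation gives a marginal loss proportional to

$$a+(x-\mathbb E[X])_+,\qquad a=\|Y\|_2/\kappa-\mathbb E[Y]>0.$$

Hence $D(\rho)\le2$. Replacing $X$ by $tX$, $t>1$, multiplies $a$ by $t$. These marginal losses are not exponential, and are not rescaled translates of one another. Condition (iii) fails, so the state dimension is exactly $2$.

### 4.3 Non-integer state dimensions

**Proposition 4.2.** *Let $b$ be a multiple of $6$, and let $k$ be an integer with $1\le k\le b/36$. Some risk measure satisfying Assumption 2.1 with $p=2$ has state dimension*

$$2+\frac{\log k}{2\log b}.$$

*These values are dense in $[2,5/2]$.*

*Proof.* We use nested squares, as in Kaufman's singular map [13].

*Step 1: a function with a fractal set of partial gradients.* Let $\beta$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-3/2,3/2]$. The variables are $m=(m_1,m_2)\in\mathbb R\times[-1,1]$ and $t\in\mathbb R$. For $0<r\le1$ and $a\in[0,r]\times[0,r^2]$, put $y=m_1+a_2m_2/r$ and

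$$f_{r,a}(m,t)=(a_1-r)\,m_1\,\beta\Big(\frac{m_1}{4r}\Big)\beta\Big(\frac t{4r}\Big)+r\,y\,\beta\Big(\frac y{2r}\Big)\beta\Big(\frac t{2r}\Big).$$

This function vanishes unless $(m_1,t)$ is in the outer square $[-6r,6r]^2$. It equals $a\cdot m$ over the inner square $[-r,r]^2$. Its first derivatives are $O(r)$ and its second derivatives are $O(1)$. The first term is linear on the support of the second, so $\nabla_mf_{r,a}$ takes its values in two lines.

Let $r_j=r_0b^{-j}$ with $r_0\le1$, and start from the inner square $[-r_0,r_0]^2$. Each inner square of generation $j-1$ is tiled by $(b/6)^2\ge bk$ outer squares of generation $j$. On $bk$ of them place translates of $f_{r_j,a}$, one for each

$$a=(ir_j/b,\ i'r_j^2/b^2),\qquad 0\le i<b,\quad 0\le i'<k.$$

Continue in their inner squares, and let $f$ be the sum of all these functions. At each point at most one term has a non-zero Hessian. Hence $\nabla f$ is Lipschitz, with a constant independent of $r_0$, and $|f|+|\nabla f|\le Cr_0$.

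Points lying in infinitely many inner squares give, as values of $\nabla_mf$, exactly a set $\Gamma$ which is the product of an interval and a scaled set of numbers with $k$ allowed digits in base $b^2$. Thus

$$\dim_H\Gamma=1+\frac{\log k}{2\log b}.$$

All other values of $\nabla_mf$ lie in countably many lines.

*Step 2: the risk measure.* Let $l_0(x)=x+\frac12\log\cosh x-c_0$, with $c_0$ such that $\mathbb E[l_0(G)]=0$. Note that $\mathbb E[l_0'(G)]=1$. Choose non-zero smooth functions $h_1,h_2$ with disjoint compact supports, $|h_i|\le1$ and $\mathbb E[h_i(G)]=0$. Write $h=(h_1,h_2)$. For small $\varepsilon>0$, define $J(X)$ by

$$J=\mathbb E[l_0(X)]+\varepsilon f(\mathbb E[h(X)],J).$$

Then $J=\Psi(\mathbb E[l_0(X)],\mathbb E[h(X)])$, where $\nabla\Psi$ is $C\varepsilon$-Lipschitz and within $C\varepsilon$ of $(1,0,0)$. The gradient of $J$ is the positive variable

$$\frac{(l_0'+\varepsilon\nabla_mf\cdot h')(X)}{1-\varepsilon\,\partial_tf}. \tag{7}$$

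Along a line $X+sY$, put $Q=\mathbb E[l_0''(X+sY)Y^2]$. Since $|h'|^2+|h''|\le Cl_0''$, the derivative of the three expectations has squared norm at most $C((J')^2+Q)$. For almost every $s$ it follows that

$$J''\ge(1-C\varepsilon)Q-C\varepsilon\big((J')^2+Q\big)\ge-(J')^2,$$

provided $\varepsilon$ is small, independently of $r_0$. Thus $e^J$ is convex and increasing. Up to a normalizing constant,

$$R(X)=\min_\xi\{\xi+e^{J(X-\xi)}\}$$

satisfies Assumption 2.1. The minimum is attained because $J(X)\ge\mathbb E[X]-C$.

*Step 3: its profiles.* By (7), each marginal loss is proportional to a translate of $\zeta_a=l_0'+\varepsilon a\cdot h'$, with $a$ in the range of $\nabla_mf$.

Every $a\in\Gamma$ occurs. Indeed, $1,l_0,l_0',h_1,h_2,h_1',h_2'$ are linearly independent. By compactly supported perturbations of $g$, spread laws therefore realize all expectations of the last six functions close to those under $G$. Write $a=\nabla_mf(m,t)$ with $m_2=0$ and $|m_1|,|t|\le r_0$. For small $r_0$, we can prescribe

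$$\mathbb E[h(X)]=m,\qquad\mathbb E[l_0(X)]=t-\varepsilon f(m,t),\qquad\mathbb E[h'(X)]=\mathbb E[h'(G)],$$

$$\mathbb E[l_0'(X)]=e^{-t}\big(1-\varepsilon\,\partial_tf(m,t)\big)-\varepsilon a\cdot\mathbb E[h'(G)].$$

Then $J(X)=t$, the point $\xi=0$ is a minimizer, and the marginal loss is proportional to $\zeta_a$.

Finally, $\zeta_a,\zeta_a',h_1',h_2'$ are linearly independent. By injectivity and analyticity, the map from $(\xi,a)$ to the profile of $\zeta_a(\cdot-\xi)$ is an immersion. Hence $D(\rho)=1+\dim_H\Gamma$, and Theorem 2.3 applies. ∎

## 5 Appendix

### 5.1 Two lemmas on pairs

**Lemma 5.1.** *For $c>0$, the pairs with $X$ $c$-spread form a closed subset of $L^p\times L^1$, on which the profile is continuous. Consequently, $\mathcal U$ is an analytic (Souslin) subset of $\mathcal C$.*

*Proof.* Let such pairs $(X_j,Z_j)$ converge to $(X,Z)$. The $Z_j$ are bounded in $L^q$, so they converge weak\*, and $(X,Z)$ is a pair by (2). Testing against non-negative bounded continuous functions shows that $X$ is $c$-spread.

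Let $(x,z)$ belong to the support of $(X,Z)$, and let $\delta>0$. For large $j$, the event $\{|X_j-x|<\delta,\ |Z_j-z|<\delta\}$ has positive probability. Hence

$$\zeta_j(x-\delta)\le z+\delta,\qquad\zeta_j(x+\delta)\ge z-\delta. \tag{8}$$

By monotonicity, $\zeta_j\to\zeta$ at the continuity points of $\zeta$. The $\zeta_j$ are bounded in $L^q(g\,dx)$ with $q>1$, so they converge in $L^1(g\,dx)$. The profiles converge by (3).

Thus $\mathcal U$ is a countable union of continuous images of Polish spaces, with the constant function removed. ∎

**Lemma 5.2.** *Let $\chi(z)=z/(1+z)$. For each $W\in L^p$ there is a unique pair $(X_W,Z_W)$ with*

$$X_W+\chi(Z_W)=W.$$

*It depends continuously on $W$, as an element of $L^p\times L^1$, and its law depends only on that of $W$. If $W$ is $c$-spread, then $X_W$ is $ce^{-\gamma}$-spread.*

*Proof.* Put $\Phi(z)=z-\log(1+z)$, so that $\Phi'=\chi$ and $0\le\Phi(z)\le z$. Maximize

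$$\mathbb E[WZ]-\alpha(Z)-\mathbb E[\Phi(Z)]$$

over densities in $L^q$. This functional is weak\* upper semicontinuous. Its superlevel sets are bounded, because

$$\mathbb E[YZ]\le R(W+Y)-\big(\mathbb E[WZ]-\alpha(Z)\big) \tag{9}$$

and $R$ is bounded near $W$. A maximizer $Z$ therefore exists. Differentiating along segments and using the convexity of $\alpha$ gives $Z\in\partial R(W-\chi(Z))$.

Any pair with $X+\chi(Z)=W$ satisfies $\mathbb E[WZ]-\alpha(Z)\ge R(X)\ge R(W)-1$. By (9), $Z$ is bounded in $L^q$, locally uniformly in $W$. For two such pairs, the inequality $\mathbb E[(X-X')(Z-Z')]\ge0$ yields

$$\|\chi(Z)-\chi(Z')\|_2^2\le\mathbb E[(\chi(Z)-\chi(Z'))(Z-Z')]\le\|W-W'\|_p\|Z-Z'\|_q.$$

Uniqueness and continuity in probability follow. Boundedness of $\chi$ and uniform integrability of the densities give continuity in $L^p\times L^1$.

By comonotonicity, $X_W=h(W)$, where $h$ is non-decreasing and $1$-Lipschitz on the support of $W$, with $w-1\le h(w)\le w$. Uniqueness and law invariance give the assertion about laws.

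If $W$ is $c$-spread, $h$ is defined on all of $\mathbb R$. Then $h^{-1}((a,b))$ is an interval of length at least $b-a$ contained in $[a,b+1]$. Hence

$$\mathbb P(a<X_W<b)\ge c\,(b-a)\,e^{-\gamma(1+b-a)}g(a).$$

Subdividing intervals proves the last assertion. ∎

### 5.2 Proof of Theorem 2.3

**Step 1: the upper bound.** Fix a test market and integers $n,j\ge1$. Consider the solutions $(V,u)$ of (5) with $|B+V|\le n$ and $u'\ge1/j$ on $[-n,n]$. For two of them, $(V,u)$ and $(V',v)$,

$$\begin{aligned}
0&=\mathbb E\big[\big(u(B+V)-v(B+V')\big)(V-V')\big]\\
&\ge j^{-1}\|V-V'\|_2^2-\|u-v\|_{[n]}\,\|V-V'\|_2.
\end{aligned}$$

These gains therefore form a Lipschitz image of a subset of $(\mathcal U,\|\cdot\|_{[n]})$. By Proposition 2.2, their union over $n$ and $j$ is the table. Thus $\dim_H\mathcal T(M)\le D(\rho)$. In a one-period market with $d$ assets, the dimension is also at most $d$.

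For the lower bound, fix $n$, $d$ and

$$0<s<\min\big(d,\dim_H(\mathcal U,\|\cdot\|_{[n]})\big).$$

It suffices to find a one-period test market with $d$ assets whose table has dimension at least $s$.

**Step 2: a measure on profiles.** We use two classical facts ([11] and [17, Chapter 8]). An analytic subset of a compact metric space with Hausdorff dimension greater than $s$ has a compact subset carrying a probability measure of finite $s$-energy. Conversely, a subset of $\mathbb R^d$ carrying a non-zero finite measure of finite $s$-energy has dimension at least $s$.

Choose an integer $m\ge2$ with $s(1+3/m)<\dim_H(\mathcal U,\|\cdot\|_{[n]})$. By Lemma 5.1, a compact subset of $\mathcal U$ carries a probability measure $\nu$ such that

$$\iint\|u-v\|_{[n]}^{-s(1+3/m)}\,\nu(du)\,\nu(dv)<\infty. \tag{10}$$

Constants below may depend on $n,m,s,d,\gamma$, but not on the profiles.

**Step 3: one random asset.** Let $I=[-n-1,n+1]$. List its dyadic subintervals $I_1,I_2,\dots$ by non-increasing length, so that $|I_k|\le2|I|/k$. With independent variables $\eta_k$, uniform on $[0,1]$, put

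$$\kappa=1+\sum_{k\ge1}k^{-2}\eta_k\mathbf 1_{I_k}.$$

Then $1\le\kappa\le3$ on $I$. For $u\in\mathcal U$ and $a\in[-1,1]$, define

$$\Lambda_u(a)=\int_I\kappa(x)\frac{u(x+a)}{u(-a)}\,dx.$$

By (4) and $u'>0$, there is a deterministic $C_0$ such that $0<\Lambda_u\le C_0$ and $0<\Lambda_u'\le C_0$.

Let $r$ be uniform on $(0,C_0)$ and independent of $\kappa$. Denote by $a(u)$ the solution of $\Lambda_u(a)=r$ in $[-1,1]$, when it exists. It exists with positive probability. Given $\kappa$, its law has the sub-probability density $\Lambda_u'/C_0\le1$.

We claim that, for $u\ne v$ and $t>0$,

$$\Pr\big(a(u),a(v)\text{ exist and }|a(u)-a(v)|\le t\big)\le Ct\,\|u-v\|_{[n]}^{-(1+3/m)}. \tag{11}$$

On this event, $|\Lambda_u(a(u))-\Lambda_v(a(u))|\le C_0t$. The probability is therefore at most

$$\int_{-1}^1\Pr\Big(\Big|\int_I\kappa\,w_a\,dx\Big|\le C_0t\Big)\,da,\qquad w_a(x)=\frac{u(x+a)}{u(-a)}-\frac{v(x+a)}{v(-a)}.$$

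Fix $a$ and put $\delta=\max_I|w_a|$. If $U(x)=u(x+a)/u(-a)$, then $u(y)=U(y-a)/U(-a)$, and likewise for $v$. Together with (4), this gives $\|u-v\|_{[n]}\le C\delta$.

By (4) again, $\delta$ and $\max_I|w_a^{(m)}|$ are bounded by constants. The Landau–Kolmogorov inequality on $I$,

$$\|w'\|_\infty\le C\big(\|w\|_\infty+\|w\|_\infty^{1-1/m}\|w^{(m)}\|_\infty^{1/m}\big),$$

gives $\max_I|w_a'|\le C\delta^{1-1/m}$. So $w_a$ has constant sign and modulus at least $\delta/2$ on some $I_k$ of length at least $c\delta^{1/m}$. For this interval, $k\le C\delta^{-1/m}$.

The coefficient of $\eta_k$ in $\int_I\kappa\,w_a\,dx$ thus has modulus at least $c\delta^{1+3/m}$. Conditioning on the other $\eta_j$ proves (11).

**Step 4: the market.** Take $d$ independent copies $(\kappa_j,r_j)$ of $(\kappa,r)$, with associated maps $a_j$. For each realization, define a one-period market by $S_0=(2,\dots,2)$ and

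$$\mathbb P(\Delta S=e_j,\ B\in dx)=c_*\kappa_j(x)\mathbf 1_I(x)\,dx,\qquad\mathbb P(\Delta S=-e_j,\ B=0)=c_*r_j.$$

Here $(e_j)$ is the canonical basis and $c_*$ normalizes the total mass. Set $-H=B+G$, with $G$ independent. This market is arbitrage-free. Almost surely $r_1\ne\int_I\kappa_1$, so it is a test market.

For $V=\theta\cdot\Delta S$, condition (5) reads

$$\int_I\kappa_j(x)u(x+\theta_j)\,dx=r_j\,u(-\theta_j),\qquad j=1,\dots,d.$$

Let $E$ be the set of $u$ in the support of $\nu$ for which all $a_j(u)$ exist, and put $\theta(u)=(a_j(u))_{j\le d}$. The set $E$ is compact and $\theta$ is continuous on it. By Proposition 2.2, each $\theta(u)\cdot\Delta S$ with $u\in E$ is required.

By Fubini's theorem, $\nu(E)>0$ with positive probability. By (11), independence and $s<d$, the expectation over the random market of $\mathbf 1_{\{u,v\in E\}}|\theta(u)-\theta(v)|^{-s}$ is at most

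$$C\,\|u-v\|_{[n]}^{-s(1+3/m)}.$$

In view of (10), the image of $\nu|_E$ under $\theta$ has finite $s$-energy almost surely. For some realization it is also non-zero. Since $\theta\mapsto\theta\cdot\Delta S$ is linear and injective, the corresponding table has dimension at least $s$. ∎

### 5.3 Proof of Theorem 2.4

Call a profile *exponential* if it equals $e^{\lambda x}$ for some $\lambda\ge0$. Its marginal loss is then $ye^{\lambda x}$ for some $y>0$, since injectivity gives $\zeta(\cdot+w)=e^{\lambda w}\zeta$ a.e. for every $w$.

If $R=\mathbb E$, every pair has $Z=1$, the set $\mathcal U$ is empty, and (i)–(iv) all hold. Assume from now on that $R\ne\mathbb E$.

**Step 1: non-exponential profiles.** Let $\mathcal W$ be the set of spread $W\in L^p$ such that $R(W)>\mathbb E[W]$ and $\mathbb E[e^{\lambda W}]=\infty$ for every $\lambda>0$.

Suppose that $R(W)>\mathbb E[W]$, and let $Y$ be independent of $W$ with density proportional to $(1+|y|)^{-p-2}$. Then

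$$W+tY\in\mathcal W\quad\text{for all sufficiently small }t>0, \tag{12}$$

with a spreading constant that is locally uniform in $t>0$. In particular, $\mathcal W$ is not empty.

For $W\in\mathcal W$, the profile $u_W$ of $(X_W,Z_W)$ is not exponential. Otherwise $Z_W=ye^{\lambda X_W}$, and integrability forces $\lambda=0$. Then $Z_W=1$ and $X_W=W-1/2$, so $R(W)=\mathbb E[W]$, a contradiction.

The curve $w\mapsto\tau_wu_W$ is therefore continuous and non-constant. Hence $\operatorname{sd}(\rho)=D(\rho)\ge1$, which proves the last assertion of the theorem.

In Steps 2 to 4 we assume (i), so that $D(\rho)<2$, and prove (iii).

**Step 2: rigidity along paths.** Let $(u_t)$ be a continuous path of non-exponential profiles, indexed by an interval. We claim that $u_t=\tau_{w_t}u_{t_0}$ for a continuous function $t\mapsto w_t$.

It suffices to prove this near each $t_0$. The local representations can then be joined along a locally finite subdivision, because $\tau$ is a group action.

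Put $\psi_t=\log u_t$. Since $\psi_{t_0}$ is not affine, there is $a$ with $\psi_{t_0}'(a)\ne\psi_{t_0}'(0)$. The continuous function

$$F(t,w)=\psi_t(a+w)-\psi_t(w)$$

is strictly monotone in $w$ near $(t_0,0)$. Put $z_0=F(t_0,0)$. On a rectangle around $(t_0,z_0)$, the equation $F(t,w)=z$ has a continuous solution $w(t,z)$ with $w(t_0,z_0)=0$. Set $v_{t,z}=\tau_{w(t,z)}u_t\in\mathcal U$, so that $v_{t,z}(a)=e^z$.

Suppose that $v_{t_1,z_0}(b)\ne v_{t_0,z_0}(b)$ for some $b\in\mathbb R$ and some $(t_1,z_0)$ in the rectangle. By continuity and the intermediate value theorem, $t\mapsto v_{t,z}(b)$ covers a fixed open interval for every $z$ near $z_0$. The image of $\mathcal U$ under $u\mapsto(u(a),u(b))$ then has interior in $\mathbb R^2$. This map is Lipschitz for $\|\cdot\|_{[n]}$ when $n\ge|a|,|b|$, which contradicts $D(\rho)<2$.

Hence $v_{t,z_0}=u_{t_0}$ for $t$ near $t_0$, and the claim follows.

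**Step 3: a single loss function.** Let $W_0,W_1\in\mathcal W$. Only their laws matter, so we take them independent. For $t\in[0,1]$, conditioning on $W_0$ gives

$$R(W_0+tW_1)-\mathbb E[W_0+tW_1]\ge R(W_0)-\mathbb E[W_0]>0.$$

By independence, $W_0+tW_1$ has no positive exponential moment. If $W_0$ is $c$-spread, then $W_0+tW_1$ is $c\,\mathbb E[e^{-\gamma|W_1|}]$-spread. The same reasoning applies to $tW_0+W_1$.

These two segments join $W_0$ to $W_1$ within $\mathcal W$. By Lemmas 5.1 and 5.2, the profile is continuous along them. Step 2 shows that all $u_W$, $W\in\mathcal W$, are translates of one another.

Fix one of their marginal losses $\zeta$, and let $l$ be a primitive of $\zeta$. By injectivity, all the others are positive multiples of translates of $\zeta$, apart from their values at jumps.

**Step 4: arbitrary pairs.** Let $(X,Z)$ be a pair. If $Z=1$, it is entropic. Otherwise put $W=X+\chi(Z)$. Then $R(W)>\mathbb E[W]$, since equality would make $(W-1/2,1)$ a pair and contradict uniqueness in Lemma 5.2.

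The pairs associated with $W+tY$ in (12) converge to $(X,Z)$ as $t\downarrow0$. By Steps 2 and 3, their marginal losses are $y_t\zeta(\cdot-\xi_t)$, with $\xi_t$ continuous for small $t>0$. Let $\Sigma$ be the support of $(X,Z)$. The argument for (8) shows that, for $(x,z)\in\Sigma$, $\delta>0$ and all small $t$,

$$y_t\,\zeta(x-\delta-\xi_t)\le z+\delta,\qquad y_t\,\zeta(x+\delta-\xi_t)\ge z-\delta. \tag{13}$$

*Case 1: $\xi_t\to\xi\in\mathbb R$ along a sequence $t\downarrow0$.* We may assume that $y_t\to y\in[0,\infty]$ along it. Some point of $\Sigma$ has $z>0$, so $y>0$.

If $y<\infty$, then (13) gives $Z\in y\,\partial l(X-\xi)$ a.s.

If $y=\infty$, then $\zeta$ vanishes on $(-\infty,x-\xi)$ for every $(x,z)\in\Sigma$. It is positive on $(x-\xi,\infty)$ whenever $z>0$. The points of $\Sigma$ with $z>0$ therefore have maximal first coordinate, and the pair is entropic.

*Case 2: $|\xi_t|\to\infty$.* By continuity, $-\xi_t$ tends to one end $\omega\in\{-\infty,+\infty\}$ of the real line, and covers a half-line as $t$ ranges over any interval $(0,t_1]$.

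Take distinct points $(x,z)\le(x',z')$ of $\Sigma$ with $z'>0$. They exist because $Z\ne1$. Put $h=x'-x$ and

$$\lambda=h^{-1}\log(z'/z),$$

with $\lambda=\infty$ if $h=0$ or $z=0$. For small $\delta$ and all $w$ near $\omega$, (13) gives $\zeta(w)>0$ and

$$\frac{\zeta(w+h+2\delta)}{\zeta(w)}\ge\frac{z'-\delta}{z+\delta}.$$

If $h>0$ and $z>0$, it also gives

$$\frac{\zeta(w+h-2\delta)}{\zeta(w)}\le\frac{z'+\delta}{z-\delta}.$$

Iterate these inequalities, use the monotonicity of $\zeta$, and let $\delta\downarrow0$. This yields

$$\lim_{w\to\omega}\frac{\log\zeta(w)}{w}=\lambda.$$

So $\lambda$ does not depend on the two points chosen. If $\lambda<\infty$, the totally ordered set $\Sigma$ lies on a curve $z=ye^{\lambda x}$. If $\lambda=\infty$, it contains no two points with $x<x'$ and $z>0$. In both cases the pair is entropic. This proves (iii).

**Step 5: (iii) implies (iv).** Let $X^*$ be an optimal loss, and take $Z$ from Lemma 2.1(a). If $Z\in y\,\partial l(X^*-\xi)$, apply Lemma 2.1(b). If $Z=ye^{\lambda X^*}$, apply it with the loss $e^{\lambda x}$, or with the loss $x$ when $\lambda=0$. In the remaining case, every gain $V$ satisfies

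$$\operatorname{ess\,sup}(V-H)\ge\mathbb E[Z(V-H)]=\mathbb E[ZX^*]=\operatorname{ess\,sup}X^*,$$

and the last quantity is finite.

**Step 6: (iv) implies (ii).** Let $V$ be required in a test market, and apply (iv) in a corresponding extension. The criterion cannot be the essential supremum, which is infinite because of $G$. It cannot be the mean or an affine loss, by Definition 2.1(c).

Changing the strategy only after the node shows that $V$ minimizes, with a finite value, either $\mathbb E[l(B+V+G+w)]$ for some $w$, or $\mathbb E[e^{\lambda(B+V+G)}]$ for some $\lambda\in(0,\infty)$.

In the first case, finiteness and (3) give $\int|l|g<\infty$. The function $\tilde l=g*l$ is then smooth, with positive first and second derivatives. Thus (5) holds with $u=\tilde l'(\cdot+w)/\tilde l'(w)$. In the second case, it holds with $u(x)=e^{\lambda x}$.

These functions form two locally Lipschitz curves for each $\|\cdot\|_{[n]}$. The estimate in Step 1 of Appendix 5.2, applied to these curves in place of $\mathcal U$, gives $\dim_H\mathcal T(M)\le1$. This proves (ii), which implies (i). ∎
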